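# A Shorter Route to the Adaptive Regret of Fixed Share

Claude

*Autonomous unpublished manuscript*

## Abstract

For prediction with expert advice under mix loss, Adamskiy, Koolen, Chernov and Vovk (2016) found the exact worst-case regret of Fixed Share on every time interval. They also showed that every algorithm is dominated by an instance of Fixed Share, and that these instances form the Pareto frontier. Their proof first locates the worst data for Fixed Share, by differentiation and backward induction, and derives optimality afterwards.

We give a short self-contained proof that runs in the opposite direction. The Pareto frontier follows from the classical upper bound for Fixed Share and from looking at the smallest weight an algorithm can play in each round. The exact regret then needs no further work, because a Pareto optimal bound cannot have slack. The proof uses no calculus and never constructs worst-case data for Fixed Share.

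**Keywords:** online learning, adaptive regret, Fixed Share, Pareto optimality

## 1. Introduction

In prediction with expert advice, Learner repeatedly distributes his trust over $N$ experts, after which Reality decides how much each of them loses. The Aggregating Algorithm (Vovk, 1990) keeps Learner close to the expert who is best overall. When different experts are good at different times, Fixed Share (Herbster and Warmuth, 1998) keeps him close to any sequence of experts with few switches.

Adaptive regret (Littlestone and Warmuth, 1994; Hazan and Seshadhri, 2009) judges each stretch of time separately. Write $L_{[s,t]}$ and $L^n_{[s,t]}$ for the total losses of Learner and of expert $n$ in rounds $s,\dots,t$. The *worst-case adaptive regret* of an algorithm is the function

$$\phi(s,t) := \sup_{\text{data}}\ \max_n\ \bigl(L_{[s,t]}-L^n_{[s,t]}\bigr). \tag{1}$$

Adamskiy et al. (2016) settled which such functions can be achieved under mix loss. Fixed Share with switching rates $\alpha_t\le\frac{N-1}{N}$, where $\alpha_1:=\frac{N-1}{N}$, has worst-case adaptive regret exactly

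$$B_\alpha(s,t) := -\ln\left(\frac{\alpha_s}{N-1}\prod_{r=s+1}^{t}(1-\alpha_r)\right). \tag{2}$$

Moreover, every algorithm is dominated by one of these instances, and the $B_\alpha$ are precisely the Pareto optimal guarantees.

Short proofs of *upper* bounds like (2) are well known. They follow the weight of one expert through the interval, an idea of Herbster and Warmuth (1998). Versions appear in Cesa-Bianchi et al. (2012), Hazan (2019, Chapter 10), Jacobsen and Cutkosky (2024, Appendix E) and Zhang et al. (2026, Proposition 6). For exactness and optimality, the only argument we know is that of Adamskiy et al. Even with the short upper bound substituted into it, that argument needs two lower bounds. One evaluates Fixed Share on specially designed data. The other treats arbitrary algorithms through a system of inequalities between their regrets on different intervals.

**Our results.** We prove the full theorem with a single lower bound. There are two simplifications.

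1. We read the dominating switching rates directly from the smallest weights that the given algorithm can play. This bypasses the system of inequalities.
2. We prove Pareto optimality before exactness. Exactness becomes a formal consequence, so the worst data for Fixed Share need be neither found nor evaluated.

The theorem and the elementary estimates behind it are due to earlier authors, whom we credit at each step. Our contribution is the shorter argument.

**Outline.** Section 2 fixes the game and the algorithm. Section 3 contains the theorem and its entire proof. The appendices, on which that proof does not depend, recover the auxiliary formulations of Adamskiy et al.

## 2. Setup

Fix $N\ge2$. The game is given in Protocol 1.

> **Protocol 1** The mix-loss game. In each round $t=1,2,\dots$:
>
> 1. Learner picks a probability vector $\boldsymbol u_t=(u_t^1,\dots,u_t^N)$.
> 2. Reality picks losses $\ell_t^1,\dots,\ell_t^N\in(-\infty,\infty]$.
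> 3. Learner is charged $\ell_t:=-\ln\sum_n u_t^ne^{-\ell_t^n}$.

An *algorithm* chooses $\boldsymbol u_t$ as a function of the *history*, meaning the expert losses before round $t$. We set $-\ln0=\infty$ and, following Adamskiy et al., read $\infty-\infty$ as $0$ in (1).

A *guarantee* is a function $\psi$ from intervals to $(-\infty,\infty]$. Guarantees are ordered pointwise. We call $\psi$ *realisable* if some algorithm has worst-case adaptive regret $\phi\le\psi$, and *Pareto optimal* if it is minimal among the realisable guarantees.

*Fixed Share* with rates $\alpha_2,\alpha_3,\ldots\in[0,1]$ starts from $u_1^n=1/N$. After round $t$ it forms the posterior, the probability vector $\boldsymbol v_t$ satisfying

$$e^{-\ell_t}\,v_t^n = e^{-\ell_t^n}\,u_t^n. \tag{3}$$

(If $\ell_t=\infty$, both sides vanish and any probability vector may be used.) Its next weights are

$$u_{t+1}^n := (1-\alpha_{t+1})\,v_t^n+\frac{\alpha_{t+1}}{N-1}\,(1-v_t^n). \tag{4}$$

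A sequence $\alpha$ is *admissible* if $0\le\alpha_t\le\frac{N-1}{N}$ for all $t$ and $\alpha_1=\frac{N-1}{N}$. The entry $\alpha_1$ occurs only in (2) and does not affect the algorithm.

## 3. The Adaptive Regret of Fixed Share

The following statement combines Theorem 4 of Adamskiy et al. (2016) with the optimality results in their Corollaries 10 and 12.

**Theorem 1**

*(a) For every admissible $\alpha$, the worst-case adaptive regret of Fixed Share with rates $\alpha$ equals $B_\alpha$.*

*(b) For every algorithm there is an instance of Fixed Share, with admissible rates, whose worst-case adaptive regret is no larger on any interval.*

*(c) The Pareto optimal guarantees are exactly the functions $B_\alpha$ with $\alpha$ admissible.*

We show that each $B_\alpha$ is realisable, that every algorithm lies above one of them, and that no two of them are comparable.

### 3.1 An Upper Bound for Fixed Share

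This step is the argument of Herbster and Warmuth (1998), with time-varying rates.

**Lemma 2** *Fixed Share with admissible rates $\alpha$ has worst-case adaptive regret at most $B_\alpha$.*

**Proof** Fix an expert $n$ and an interval $[s,t]$. By (4), for $r\ge2$ the weight $u_r^n$ is a convex combination of $1-\alpha_r$ and $\frac{\alpha_r}{N-1}$. By admissibility, the second number is at most the first. Together with $u_1^n=\frac{\alpha_1}{N-1}$, this gives

$$u_s^n\ge\frac{\alpha_s}{N-1}\qquad\text{and}\qquad u_r^n\ge(1-\alpha_r)\,v_{r-1}^n\quad(r>s). \tag{5}$$

Substituting into (3),

$$e^{-\ell_s}v_s^n\ge\frac{\alpha_s}{N-1}\,e^{-\ell_s^n}\qquad\text{and}\qquad e^{-\ell_r}v_r^n\ge(1-\alpha_r)\,e^{-\ell_r^n}\,v_{r-1}^n\quad(r>s).$$

Chaining these inequalities from $s$ to $t$ yields

$$e^{-L_{[s,t]}}\,v_t^n\ \ge\ e^{-B_\alpha(s,t)}\,e^{-L^n_{[s,t]}}.$$

Since $v_t^n\le1$, we get $L_{[s,t]}\le L^n_{[s,t]}+B_\alpha(s,t)$. This is the claim when $L^n_{[s,t]}$ is finite. Otherwise the regret against $n$ is at most $0\le B_\alpha(s,t)$. ∎

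### 3.2 A Lower Bound for Every Algorithm

Weight reserved for the other experts is unavailable to the good one. This observation and the adversary below come from Theorem 8 of Adamskiy et al. We apply them to the weights themselves, with no reference to one-round regrets.

**Lemma 3** *If $\phi$ is the worst-case adaptive regret of any algorithm, then $\phi\ge B_\beta$ for some admissible $\beta$.*

**Proof** Let $m_t$ be the infimum of $u_t^n$ over all experts and all histories. As the weights sum to one, $m_t\le1/N$, and $u_t^n\le1-(N-1)m_t$ always holds.

Take any expert $n$ and any history before round $s$. Throughout $[s,t]$, give loss $0$ to $n$ and loss $\infty$ to everyone else. The regret against $n$ is $-\ln\prod_{r=s}^tu_r^n$, so

$$e^{-\phi(s,t)}\ \le\ u_s^n\prod_{r=s+1}^t\bigl(1-(N-1)m_r\bigr).$$

Only $u_s^n$ depends on the expert and the history. Taking the infimum over both gives

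$$e^{-\phi(s,t)}\ \le\ m_s\prod_{r=s+1}^t\bigl(1-(N-1)m_r\bigr). \tag{6}$$

Hence $\phi\ge B_\beta$, where $\beta_t:=(N-1)m_t$ for $t\ge2$ and $\beta_1:=\frac{N-1}{N}\ge(N-1)m_1$. ∎

### 3.3 Optimality Implies Exactness

The last ingredient is a comparison made within Lemma 11 of Adamskiy et al. It concerns formula (2) alone, so it is available before we know the exact regret of any algorithm.

**Lemma 4** *If $\alpha$ and $\beta$ are admissible and $B_\beta\le B_\alpha$, then $\beta=\alpha$.*

**Proof** The intervals $[t,t]$ give $\beta_t\ge\alpha_t$ for all $t$. The intervals $[1,t]$ give $\prod_{r=2}^t(1-\beta_r)\ge\prod_{r=2}^t(1-\alpha_r)$. All factors are positive, so $\beta_t>\alpha_t$ is impossible. ∎

**Proof of Theorem 1** By Lemmas 2 and 3, a guarantee is realisable if and only if it is at least $B_\beta$ for some admissible $\beta$. So every minimal realisable guarantee is some $B_\beta$. Conversely, if $\psi\le B_\alpha$ is realisable, then

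$$B_\beta\ \le\ \psi\ \le\ B_\alpha$$

for some admissible $\beta$, and Lemma 4 forces $\psi=B_\alpha$. This proves (c).

The worst-case adaptive regret of Fixed Share with rates $\alpha$ is itself a realisable guarantee, and by Lemma 2 it is at most $B_\alpha$. By (c) it equals $B_\alpha$, which proves (a). Lemma 3 now states (b). ∎

**Discussion.** The table shows what has become of each part of the original proof. The saving in the first row was already available from the literature. Those in the second and third rows come from the present argument.

| Task | Adamskiy et al. (2016) | Here |
|---|---|---|
| Upper bound for Fixed Share | Lemmas 20–22: derivatives and backward induction | Lemma 2 |
| Lower bound for Fixed Share | Theorem 4: evaluation on the extremal data | Not needed |
| Domination of every algorithm | Theorems 8–9: derive inequalities between regrets, then realise their solutions | Lemma 3: one infimum |
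| Comparison of two rate sequences | Part of Lemma 11 | Lemma 4 |

The proof uses nothing about the sharing rule except (5). Hence *every* algorithm satisfying (5) has worst-case adaptive regret exactly $B_\alpha$.

An example is the projection update of Herbster and Warmuth (2001), for which Cesa-Bianchi et al. (2012) prove upper bounds close to those of Fixed Share. From uniform initial weights it plays $u_t^n=\max\{\frac{\alpha_t}{N-1},\,c\,v_{t-1}^n\}$, where $c\ge0$ makes the weights sum to one. If $\alpha_t<\frac{N-1}{N}$, at most $N-1$ weights equal $\frac{\alpha_t}{N-1}$. Summing the weights then gives $1\le\alpha_t+c$, and (5) follows. If $\alpha_t=\frac{N-1}{N}$, the weights are uniform and (5) is immediate.

## 4. Conclusion

The bounds $B_\alpha$ are realisable and pairwise incomparable, and every algorithm lies above one of them. These three facts give both the optimality of Fixed Share and its exact worst-case adaptive regret.

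**Open problem.** Adamskiy et al. ask for adaptive regret lower bounds for general mixable losses. Our argument does not answer this question, since Lemma 3 relies on Reality's freedom to make all experts but one infinitely bad.

## Appendix A. The Characterisation by Inequalities

Adamskiy et al. also express their result through the system

$$\phi(t,t)\ \ge\ \ln N\qquad(t\ge1), \tag{7a}$$

$$\phi(s,t)\ \ge\ \phi(s,s)-\sum_{r=s+1}^t\ln\bigl(1-(N-1)e^{-\phi(r,r)}\bigr)\qquad(1\le s<t). \tag{7b}$$

We recover their Theorems 8 and 9 and the remaining clauses of their Corollaries 10 and 12.

**Corollary 5** *Let $\phi$ be a guarantee, and put $\gamma_t:=(N-1)e^{-\phi(t,t)}$.*

*(i) If $\phi$ is the worst-case adaptive regret of an algorithm, it satisfies (7).*

*(ii) If $\phi$ satisfies (7), Fixed Share with rates $\gamma_2,\gamma_3,\dots$ realises it.*

*(iii) $\phi$ is realisable if and only if some $\psi\le\phi$ satisfies (7).*

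*(iv) $\phi$ is Pareto optimal if and only if it satisfies (7), with equality in (7a) at $t=1$ and in (7b) everywhere.*

**Proof** System (7) says that $\gamma_t\le\frac{N-1}{N}$ for all $t$ and that $\phi\ge B_\gamma$. Here $B_\gamma$ is given by (2) even if $\gamma_1<\frac{N-1}{N}$.

(i) From $e^{-\ell_t}\ge m_te^{-\ell_t^n}$ we get $\phi(t,t)\le-\ln m_t$, and (6) with $s=t$ gives the reverse inequality. So $\gamma_t=(N-1)m_t$, and (7) restates $m_t\le1/N$ and (6).

(ii) Raising $\gamma_1$ to $\frac{N-1}{N}$ makes $\gamma$ admissible and does not increase $B_\gamma$. Apply Lemma 2.

(iii) Combine (i) and (ii).

(iv) The stated conditions say that $\gamma$ is admissible and $\phi=B_\gamma$. Since $\phi=B_\alpha$ implies $\gamma=\alpha$, this is Theorem 1(c). ∎

## Appendix B. Large Switching Rates Are Dominated

Finally, we recover the second part of Lemma 11 of Adamskiy et al., which concerns rates outside the range of Theorem 1.

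**Fact 6** *Let $\phi$ be the worst-case adaptive regret of Fixed Share with rates $\alpha_2,\alpha_3,\ldots\in[0,1]$, at least one of which exceeds $\frac{N-1}{N}$. Let $\beta$ be the admissible sequence with $\beta_t=\min\{\alpha_t,\frac{N-1}{N}\}$ for $t\ge2$. Then $\phi\ge B_\beta$ and $\phi\ne B_\beta$.*

**Proof** For $s\ge2$, Reality can make $\boldsymbol v_{s-1}$ a point mass by giving finite loss to just one expert of positive weight. By (4),

$$m_s\le\min\Bigl\{1-\alpha_s,\ \frac{\alpha_s}{N-1}\Bigr\}\le\frac{\beta_s}{N-1},$$

and the last inequality is strict when $\alpha_s>\frac{N-1}{N}$. Also $m_1=\frac{\beta_1}{N-1}$.

On the data used in Lemma 3, either Learner's loss on $[s,t]$ is infinite, or $v_r^n=1$ throughout $[s,t]$. In the latter case $u_r^n=1-\alpha_r\le1-\beta_r$ for $s<r\le t$. In both cases $e^{-\phi(s,t)}\le u_s^n\prod_{r=s+1}^t(1-\beta_r)$. Taking the infimum over experts and histories gives $\phi\ge B_\beta$, with strict inequality on $[s,s]$ whenever $\alpha_s>\frac{N-1}{N}$. ∎
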